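\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Params}{\mathbb{P}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\mom}{\operatorname{mom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\ins}[1]{\mathsf{#1}}

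\title{Cost Problems for Narrow Time Petri Nets\\ with Unbounded Integer Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lime, Roux and Seidner solved bounded-cost and optimal-cost parameter synthesis for bounded time Petri nets under two hypotheses: the timing parameters take finitely many integer values, and the costs of runs are bounded below. For bounded nets with closed intervals, we drop the second hypothesis and replace the first by a weaker condition on concurrency, which we call narrowness. The parameters range over a Presburger set of integer valuations. In each reachable state, the enabled transitions that use unbounded parameters must share one clock value, or have two clock values and use parameters with only one degree of freedom.

For such nets we compute the optimal cost as an explicit function of the parameters, built from Presburger conditions and quadratic polynomials. The existential problem and both synthesis problems are thereby solved exactly, even with negative cycles. Degree two cannot be avoided.

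Together with adaptations of known undecidability constructions, this determines, for every Presburger domain and every bound on the number of such clock values, whether the existential problem is decidable.
\end{abstract}

\section{Introduction}

In a time Petri net with costs, every firing has a price, and so does every time unit spent in a marking. When some durations are left as parameters, the cheapest way to reach a goal depends on their values. A designer may then ask which values respect a budget, and which are best.

Lime, Roux and Seidner~\cite{LRS} introduced this model. They showed that it is undecidable whether some valuation respects the budget. They also gave synthesis algorithms that terminate on bounded nets when the parameters are bounded integers and the costs of runs are bounded below. Only finitely many valuations are covered in this way. Computing the optimal cost as a function of the parameters was left as further work. We compute this function, over infinitely many valuations, for a class of nets that contains theirs.

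\paragraph{Related work}
Without parameters, optimal costs are computable for timed automata with weights of either sign~\cite{BBBR}, and a state class algorithm is available for bounded time Petri nets without negative cycles~\cite{BLPRS}. The terminating algorithms of~\cite{LRS} rest on the integer hull technique of~\cite{JLR}. This technique needs a bounded parameter domain, as does its dense extension~\cite{ALR}.

For unbounded integer parameters, the closest results concern parametric timed automata \emph{without costs}. Reachability is decidable when one clock is compared with parameters~\cite{AHV,BBLS}. Bundala and Ouaknine~\cite{BO} proved it decidable in discrete time for two such clocks and one parameter, and G\"oller and Hilaire~\cite{GH} showed that this case is EXPSPACE-complete. It is undecidable for three clocks and one parameter~\cite{BBLS}. Tan and Wang~\cite{TW} recently proved it undecidable for two clocks and two parameters, even if each clock has its own parameter. They also compute, for two clocks, the accepting valuations on any line $a=b+k$ with $k>0$ fixed. With a rational parameter, one parametric clock and three ordinary clocks already give undecidability~\cite{Miller}.

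We know of no extension of the two-clock decidability results to costs. One obstacle is that costs take us outside Presburger arithmetic: an optimal run may repeat a loop about $a$ times and pay a different amount, of order $a$, each time.

\paragraph{Our contribution}
Section~\ref{sec:model} defines narrow nets and states the results. The main one, Theorem~\ref{thm:main}, gives the optimal cost function of a bounded narrow net with closed intervals and integer parameters, and solves the three cost problems of~\cite{LRS} for these nets. Theorem~\ref{thm:frontier} is the resulting classification of parameter domains.

Section~\ref{sec:undec} proves the negative half of this classification, by adapting ideas of~\cite{BBLS,TW} to nets and to arbitrary Presburger domains. Section~\ref{sec:symb} introduces a class of functions that is closed under the operations of shortest-path algorithms. Section~\ref{sec:two} shows that the optimal costs of two-clock machines belong to it. This also extends the decidability result of~\cite{BO,GH} to optimal costs. Section~\ref{sec:narrow} treats narrow nets, and Section~\ref{sec:ex} exhibits one whose solution set cannot be described by finitely many rational polyhedra.

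Our procedure differs from the state class algorithms of~\cite{LRS}. We have not implemented it and make no claim about its efficiency.

\section{Parametric cost time Petri nets}\label{sec:model}

\subsection{Preliminaries}

A subset of $\Z^k$ is \emph{Presburger} if it is first-order definable in $(\Z,0,1,+,<)$. A \emph{linear set} has the form $v_0+\N\pi_1+\dots+\N\pi_r$, and the $\pi_i$ are its \emph{periods}. The \emph{Parikh vector} of a word counts the occurrences of each letter. We use three classical facts, all of them effective.
\begin{itemize}
\item The Presburger sets are the finite unions of linear sets~\cite{GS}.
\item The Parikh vectors of a regular language form a Presburger set~\cite{Parikh}.
\item A set of finite words definable in monadic second-order logic (MSO) is regular~\cite{Buchi}.
\end{itemize}
We put $\inf\emptyset=+\infty$ and $(+\infty)+(-\infty)=+\infty$.

\subsection{Nets, parameters and costs}

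\begin{definition}[\cite{LRS}]
A \emph{parametric cost time Petri net}, or \emph{net}, $\Net$ consists of finite sets $P$, $T$ and $\Params$ of places, transitions and parameters, an initial marking $m_0\in\N^P$, and a computable cost rate $\cost_m:\N^P\to\Z$. Each $t\in T$ has vectors $\pre{t},\post{t}\in\N^P$, a discrete cost $\cost_t(t)\in\Z$, and a closed interval with end-points $l_t\in\N\cup\Params$ and $u_t\in\N\cup\Params\cup\{\infty\}$.
\end{definition}

A marking $m$ \emph{enables} $t$ if $m\ge\pre{t}$. We describe the semantics by clock values, which we call ages. This is equivalent to the residual intervals used in~\cite{LRS}.

Fix a valuation $v$ of the parameters, extended to constants by $v(c)=c$. A \emph{state} $(m,\nu)$ consists of a marking and a real \emph{age} $\nu(t)\ge0$ for each enabled transition. The initial state has marking $m_0$ and all ages $0$. There are two kinds of steps.
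\begin{itemize}
\item A delay $d\ge0$ is allowed if $\nu(t)+d\le v(u_t)$ for all enabled $t$. It adds $d$ to all ages and costs $d\cdot\cost_m(m)$.
\item An enabled transition $t$ may fire if $\nu(t)\ge v(l_t)$. This costs $\cost_t(t)$ and produces the marking $m'=m-\pre{t}+\post{t}$. A transition other than $t$ that is enabled by $m-\pre{t}$ is \emph{persistent} and keeps its age. The other transitions enabled by $m'$ are \emph{newly enabled} and get age $0$.
\end{itemize}
A \emph{run} is a finite sequence of steps from the initial state, and its cost is the sum of their costs. If $v$ makes some interval empty, there are no runs.

\subsection{Cost problems}

A \emph{domain} is a Presburger set $V\subseteq\N^\Params$. The net is \emph{bounded} over $V$ if one integer bounds all reachable markings for all $v\in V$. It is \emph{safe} if that integer can be taken to be $1$. Without boundedness, reachability is undecidable even when there are no parameters~\cite{JLL}.

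Let $\Goal$ be a decidable set of markings. For $v\in V$, let $\opt(v)$ be the infimum of the costs of the runs that end in $\Goal$. Outside $V$ we put $\opt(v)=+\infty$. The problems of~\cite{LRS}, relative to $V$, are the following.
\begin{enumerate}
\item \emph{Existential problem}: given $\cmax\in\Q$, does some $v\in V$ admit a run to $\Goal$ of cost at most $\cmax$?
\item \emph{Bounded synthesis}: compute the set of these $v$.
\item \emph{Optimal synthesis}: compute $c^*=\inf_v\opt(v)$, and the set of $v\in V$ that admit a run to $\Goal$ of cost $c^*$.
\end{enumerate}

The next lemma is standard; compare~\cite[Section~5]{LRS}.

\begin{lemma}\label{lem:int}
For $v\in V$, the value $\opt(v)$ is unchanged if only integer delays are allowed. In particular, if it is finite, it is an integer and is attained.
\end{lemma}

\begin{proof}
Fix a sequence of $n$ firings. Let $0=\tau_0\le\tau_1\le\dots\le\tau_{n+1}$ be the initial date, the firing dates and the final date. The age of a transition at date $\tau_i$ is $\tau_i-\tau_j$, where $j$ depends only on the sequence. So the possible dates are the solutions of constraints $\tau_i-\tau_j\le c$ with $c\in\Z$. This system is totally unimodular, so its solution set is the convex hull of its integer points~\cite{Schrijver}. The cost is an affine function of the dates with integer coefficients, and the claim follows.
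\end{proof}

\subsection{Narrow nets}

A parameter is \emph{unbounded} if it takes infinitely many values on $V$. A transition is \emph{long} if its interval mentions an unbounded parameter, and \emph{short} otherwise. A set of parameters is \emph{collinear} if the projection of $V$ on these parameters lies in a finite union of lines.

\begin{definition}
The \emph{width} of a state is the number of distinct ages of its enabled long transitions. A state is \emph{narrow} if either
\begin{itemize}
\item its width is at most $1$, or
\item its width is $2$ and the parameters of its enabled long transitions form a collinear set.
\end{itemize}
A net is narrow (respectively, has width at most $w$) over $V$ if this holds for every reachable state and every $v\in V$.
\end{definition}

\begin{example}
Over a finite domain there are no long transitions, so every net is narrow. This is the setting in which the algorithms of~\cite{LRS} terminate.

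Over any domain, a net is narrow if each reachable marking enables at most one long transition, or two long transitions that together mention a single unbounded parameter. That parameter may change from one marking to another, and short transitions are unrestricted. Transitions with intervals $[a,a]$ and $[b,b]$ may also run concurrently if the domain imposes, say, $b=2a+5$.
\end{example}

\begin{theorem}\label{thm:main}
Given a domain $V$, a net that is bounded and narrow over $V$, and $\Goal$, one can compute finitely many Presburger sets $S_i,S'_j$ and rational polynomials $f_i,g_j$ of degree at most two such that
\[
\opt(v)=\begin{cases}
-\infty&\text{if $v\in S'_j$ and $g_j(v)<0$ for some $j$,}\\
\min\{f_i(v)\mid v\in S_i\}&\text{otherwise.}
\end{cases}
\]
Moreover, for these nets:
\begin{enumerate}
\item the existential problem is decidable;
\item the solution of bounded synthesis is a computable finite union of sets $\{v\in S\mid q(v)\le0\}$, with $S$ Presburger and $q$ of degree at most two;
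\item $c^*\in\Z\cup\{\pm\infty\}$ is computable, and the valuations that attain it form a computable Presburger set.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:frontier}
Fix a domain $V$ and $w\in\N$. The existential problem for bounded nets of width at most $w$ over $V$ is decidable if and only if one of the following holds:
\begin{enumerate}
\item $V$ is finite;
\item $w\le1$;
\item $w=2$ and $V$ lies in a finite union of lines.
\end{enumerate}
In all other cases it is undecidable, already for safe nets.
\end{theorem}

\section{Undecidability results}\label{sec:undec}

\subsection{Timer programs}

We describe nets by small programs. A \emph{timer} $X$ is a chain of places and transitions, each transition having an interval $[e,e]$ with $e\in\N\cup\Params$. Its \emph{duration} is the sum of these values $e$. A further transition, with interval $[0,0]$, can destroy a token in the last place of the chain. This way of punishing lateness comes from~\cite[Section~3]{LRS}.

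A \emph{program} is a finite non-deterministic control graph with one token. Each instruction has its own control place and a transition that moves the token on. Choices and jumps are transitions with interval $[0,0]$. The instructions are as follows.
\begin{itemize}
\item $\ins{wait}(c)$ has interval $[c,c]$.
\item $\ins{start}(X)$ has interval $[0,0]$ and marks the first place of $X$.
\item $\ins{await}(X,\kappa)$ has interval $[0,0]$ and consumes the token in the last place of $X$. Its control place contributes $\kappa$ to the cost rate. We omit $\kappa$ when it is $0$.
\item $\ins{due}(X)$ has interval $[0,0]$, and consumes and restores the token in the last place of $X$. A competing transition with interval $[0,0]$ destroys the control token.
\end{itemize}
There are no other costs. On every control path, $\ins{start}(X)$ and $\ins{await}(X)$ will alternate, beginning with $\ins{start}(X)$, and every started timer will be awaited before the end. The net is therefore safe, and its width is at most the number of timers. The goal marking has just the final control place marked.

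In a run that reaches the goal, no token is destroyed. Hence no time passes at a $\ins{due}$ instruction, or while the last place of a timer is marked. Such a run is thus a terminating execution of the program under the following rules.
\begin{itemize}
\item $\ins{start}(X)$ sets the \emph{remaining time} of $X$ to its duration. The remaining time decreases as time passes, and must stay non-negative until $X$ has been awaited.
\item $\ins{await}(X,\kappa)$ lasts for the remaining time $u$ of $X$, and costs $\kappa u$.
\item $\ins{due}(X)$ requires remaining time $0$.
\item $\ins{wait}(c)$ lasts $c$. Only $\ins{wait}$ and $\ins{await}$ take time.
\end{itemize}
Conversely, every such execution gives a run of the same cost, by firing the transitions of the timers at their prescribed dates. Below, $\pi^*$ means any number of repetitions of $\pi$.

\subsection{Three timers}

This is a net version of the result of Bene\v{s} et al.~\cite{BBLS}.

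\begin{proposition}\label{prop:three}
If $V$ is infinite, the existential problem is undecidable for safe nets of width at most $3$ over $V$.
\end{proposition}

\begin{proof}
We simulate a two-counter machine whose decrements and zero tests block when they fail. Halting is undecidable for these machines~\cite[Section~3]{LRS}. Let $a$ be an unbounded parameter, and take timers $Z,B_1,B_2$ of duration $a$. Counter $i$ is the remaining time $u_i$ of $B_i$. The program begins by starting the three timers and awaiting $Z$, which gives $u_1=u_2=0$.

Let $\{i,j\}=\{1,2\}$. To increment counter $i$, start $Z$, execute in either order the two blocks
\[
\ins{await}(B_i);\ins{wait}(1);\ins{start}(B_i)
\qquad\text{and}\qquad
\ins{await}(B_j);\ins{start}(B_j),
\]
and await $Z$. This lasts $a$ and postpones the deadlines of $B_i$ and $B_j$ by $a+1$ and $a$. So it increments $u_i$ and preserves $u_j$. It can be executed whenever $u_i<a$: take the block of $B_j$ first if and only if $u_j\le u_i$.

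To decrement counter $i$, increment counter $j$ and execute $\ins{wait}(1)$. This requires $u_i\ge1$. The zero test is $\ins{due}(B_i)$. On halting, await $B_1$ and $B_2$ in either order.

Every terminating execution is a halting computation. Conversely, a halting computation is simulated as soon as $a$ exceeds all its counter values. All costs are $0$, and we take $\cmax=0$.
\end{proof}

\begin{remark}\label{rem:rat}
Integrality is needed in Theorem~\ref{thm:main}, as Miller's result~\cite{Miller} suggests. Give the three timers duration $1$, and replace $\ins{wait}(1)$ by $\pi=\ins{start}(U);\ins{await}(U)$, where $U$ has a rational duration $a$. The prefix $\ins{start}(Z);\pi^*;\ins{due}(Z);\ins{await}(Z)$ forces $a=1/n$ for a positive integer $n$. Up to scaling, we get the same simulation. So over $\Q$ the existential problem is undecidable with a single parametric transition.
\end{remark}

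\subsection{Two timers}

We store a tuple of integers as remainders of one duration, and read them using the difference of two durations. This device is taken from Tan and Wang~\cite{TW}, and the encoding by remainders goes back to G\"odel. Their verification of products is the hard part of their proof. Here the cost lets us replace it by the identity $\operatorname{lcm}(X,X+1)=X(X+1)$, used by Robinson~\cite{Robinson}.

\begin{proposition}\label{prop:twoundec}
If $V$ does not lie in a finite union of lines, the existential problem is undecidable for safe nets of width at most $2$ over $V$.
\end{proposition}

\begin{proof}
Consider systems of equations of the forms $X_i=1$, $X_i+X_j=X_l$ and $X_l=X_i(X_i+1)$, in positive integers $X_1,\dots,X_r$. Their solvability is undecidable by Matiyasevich's theorem~\cite{Mat}, because $s(X)=X(X+1)$ satisfies $s(X+Y)=s(X)+s(Y)+2XY$.

\emph{The timers.}
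The domain contains a set $\{v_0+n_1\pi_1+n_2\pi_2\mid n_1,n_2\in\N\}$ with $\pi_1,\pi_2$ linearly independent. On it, two of the parameters have values
\[
p=p_0+p_1n_1+p_2n_2,\qquad q=q_0+q_1n_1+q_2n_2,\qquad\text{with } E=p_1q_2-p_2q_1>0.
\]
Put $\alpha=q_1+q_2$, $\alpha'=p_1+p_2$ and $D=\alpha\alpha'>0$. Take a timer $A$ of duration $\alpha p+\alpha'q_0$ and a timer $B$ of duration $\alpha'q+\alpha p_0$. For any valuation in $V$, write these durations as $\ell+\delta$ and $\ell$. The choice $(n_1,n_2)=(n+k,n)$ gives
\begin{equation}\label{eq:val}
\delta=Ek,\qquad \ell=\alpha p_0+\alpha'q_0+\alpha'q_1k+Dn .
\end{equation}

\emph{A register.}
Let $u$ be the remaining time of $A$. Define
\begin{align*}
\ins{up}(c,\kappa)&=\ins{start}(B);\ins{await}(A,\kappa);\ins{wait}(c);\ins{start}(A);\ins{await}(B),\\
\ins{down}&=\ins{start}(B);\ins{await}(B),\qquad
\ins{dec}=\ins{wait}(1),\qquad \ins{zero}=\ins{due}(A).
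\end{align*}
The block $\ins{up}(c,\kappa)$ costs $\kappa u$ and adds $\delta+c$ to $u$. It can be executed if and only if the result is at most $\ell+\delta$. The block $\ins{down}$ subtracts $\ell$, and leaves $u$ in $[0,\delta]$.

Put $F=(2r)!\,D$ and $c_i=1+iF$ for $0\le i\le 2r$, and define
\[
\ins{add}(i,\kappa)=\ins{up}(0,\kappa);\ins{up}(c_i,0);\big(\ins{up}(0,0);\ins{up}(c_i,0)\big)^*;\ins{down}.
\]
The program begins with $\ins{start}(A);\ins{down};\ins{dec}^*;\ins{zero}$. This forces $\delta\ge0$, and from then on $u\in[0,\delta]$ before and after each $\ins{add}$. So $\ins{add}(i,\kappa)$ changes $u$ by an integer of $[-\delta,\delta]$ congruent to $-\ell$ modulo $2\delta+c_i$. There is at most one such integer. We call it $X_i$. Thus $\ins{add}(i,\kappa)$ costs $\kappa u$ and then adds $X_i$ to $u$.

\emph{The checks.}
The program goes through the following blocks, each of which begins and ends with $u=0$, and finally awaits $A$.
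\begin{itemize}
\item $\ins{add}(0);\ins{zero}$ checks that $X_0=0$.
\item For $1\le i\le r$, the block $\ins{add}(i);\ins{dec};\ins{dec}^*;\ins{zero}$ checks that $X_i\ge1$. The block $\ins{add}(i);\ins{add}(r+i);\ins{zero}$ checks that $X_{r+i}=-X_i$.
\item An equation $X_i=1$ is checked by $\ins{add}(i);\ins{dec};\ins{zero}$.
\item An equation $X_i+X_j=X_l$ is checked by $\ins{add}(i);\ins{add}(j);\ins{add}(r+l);\ins{zero}$.
\item An equation $X_l=X_i(X_i+1)$ gives four blocks:
\[
\begin{array}{ll}
\ins{add}(l);\ins{add}(r+i)^*;\ins{zero}&\text{checks that $X_i$ divides $X_l$,}\\
\ins{add}(l);(\ins{add}(r+i);\ins{dec})^*;\ins{zero}&\text{checks that $X_i+1$ divides $X_l$,}\\
\ins{add}(l);\ins{add}(r+l,1);\ins{zero}&\text{costs $X_l$,}\\
\ins{add}(i);(\ins{add}(0,-2);\ins{dec})^*;\ins{zero}&\text{costs $-X_i(X_i+1)$.}
\end{array}
\]
\end{itemize}

\emph{Equivalence.}
The cost of a terminating execution is the sum of the terms $X_l-X_i(X_i+1)$. Each term is non-negative, because $X_l$ is a positive multiple of $X_i(X_i+1)$. An execution of cost at most $0$ therefore yields a solution.

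Conversely, take a solution, and put $X_0=0$ and $X_{r+i}=-X_i$. In~\eqref{eq:val}, choose for $k$ a multiple of $F$ such that $\delta\ge\max_iX_i$. The moduli $2\delta+c_i$ are congruent to $1$ modulo $F$, so they are coprime to $D$. They are pairwise coprime, since a common prime factor of two of them would divide $(i-j)F$ and hence $F$. By the Chinese remainder theorem we can choose $n$ such that $\ell>\delta$ and $\ell\equiv-X_i\pmod{2\delta+c_i}$ for all $i$.

Now $\ins{add}(i,\kappa)$ can be executed whenever $u$ and $u+X_i$ lie in $[0,\delta]$. Indeed, use $(\ell+X_i)/(2\delta+c_i)\ge1$ pairs of $\ins{up}$ blocks: the register increases up to $\ell+u+X_i\le\ell+\delta$. So all the checks succeed, with total cost $0$.
\end{proof}

\section{Symbolic representation of optimal costs}\label{sec:symb}

\subsection{Envelopes and tame functions}

\begin{definition}
A \emph{piece} is a pair $(S,q)$, where $S\subseteq\Z^k$ is Presburger and $q$ is either a rational polynomial of degree at most two or the constant $-\infty$. A finite list of pieces defines the \emph{envelope} $f(x)=\min\{q(x)\mid (S,q)\text{ in the list},\ x\in S\}$. We write $\dom f$ for the Presburger set on which $f<+\infty$.
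\end{definition}

Integer quadratic programming is known to be decidable~\cite{DDM}. We need a parametric form of this fact, and prove it by eliminating one variable at a time.

\begin{lemma}\label{lem:env}
Envelopes are effectively closed under minimum, sum and the projection $f\mapsto\inf_{y\in\Z}f(\cdot,y)$. Moreover, if $c\in\Q$ and $f\ge c$ everywhere, then $\{x\mid f(x)=c\}$ is a computable Presburger set.
\end{lemma}

\begin{proof}
For the minimum, concatenate the lists. For the sum, combine the pieces in pairs. For the projection it suffices to treat one piece $(S,q)$. If $q=-\infty$, project $S$.

Otherwise write $q(x,y)=\alpha y^2+\lambda(x)y+r(x)$, with $\alpha$ constant and $\lambda$ affine. Then
\[
q(x,y')-q(x,y)=(y'-y)\big(\alpha(y+y')+\lambda(x)\big).
\]
The sign of a product of two affine forms is a Presburger condition. Hence the set
\[
\mathit{Min}=\{(x,y)\in S\mid q(x,y)\le q(x,y')\text{ for all $y'$ with }(x,y')\in S\}
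\]
is Presburger. The values of $q$ have a common denominator. So if $x$ is in the projection of $S$ but not in that of $\mathit{Min}$, the infimum is $-\infty$.

For $x$ in the projection of $\mathit{Min}$, let $y(x)$ be the minimiser of least absolute value, taken positive in case of a tie. The graph of this function is Presburger, hence a finite union of linear sets. On each of them $y(x)$ is a rational affine function of $x$. Indeed, an integer relation between the $x$-parts of the periods also holds between their $y$-parts, or else some $x$ would have two images. So $q(x,y(x))$ has degree at most two on the projection of each linear set, and we obtain an envelope.

We prove the last claim by induction on the number of variables. It is trivial when there are none. For a non-empty piece $(S,q)$, let $h$ be its projection. Then $h\ge c$, and
$\{(x,y)\in S\mid q(x,y)=c\}=\{(x,y)\in\mathit{Min}\mid h(x)=c\}$.
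This set is Presburger by induction. Take the union over the pieces.
\end{proof}

The presence of a negative cycle may depend on a quadratic inequality, so we need a slightly larger class.

\begin{definition}
A function $F$ is \emph{tame} if there are envelopes $f,g$ with $\dom g\subseteq\dom f$ such that $F(x)=-\infty$ when $g(x)<0$, and $F(x)=f(x)$ otherwise. We say that $(f,g)$ \emph{represents} $F$.
\end{definition}

Let $F^\star(x)=0$ if $F(x)\ge0$, and $F^\star(x)=-\infty$ otherwise.

\begin{lemma}\label{lem:tame}
Tame functions include the envelopes. They are effectively closed under minimum, sum, projection, $F\mapsto F^\star$, restriction to a Presburger set (with value $+\infty$ outside), and substitution of Presburger-definable functions for variables.
\end{lemma}

\begin{proof}
An envelope $f$ is represented by $(f,+\infty)$. The minimum is represented by $(\min(f_1,f_2),\min(g_1,g_2))$. The sum is represented by $(f_1+f_2,g)$, where $g$ is the restriction of $\min(g_1,g_2)$ to $\dom f_1\cap\dom f_2$. The projection is represented by $(\inf_yf,\inf_yg)$, and $F^\star$ by $(0,\min(f,g))$. To restrict to $S$, add the envelope with the single piece $(S,0)$. To substitute a function, restrict to its graph and project.
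\end{proof}

From now on, every claim that a function is an envelope, or is tame, includes the claim that a representation can be computed.

\subsection{Words with position-dependent weights}

Fix an alphabet $\Sigma$ and a map $\beta:\Sigma\to\Q$, extended additively to words. The \emph{moment} of $w=w_0\cdots w_n$ is $\mom(w)=\sum_h h\,\beta(w_h)$. It satisfies
\begin{equation}\label{eq:mom}
\mom(ww')=\mom(w)+\mom(w')+|w|\,\beta(w').
\end{equation}
Write $w'\preceq w$ if the two words have the same Parikh vector and $\mom(w')\le\mom(w)$. By~\eqref{eq:mom}, this preorder is compatible with concatenation.

A \emph{scheme} is a language $s_0e_1^*s_1\cdots e_r^*s_r$, where the $s_i$ and $e_i$ are words. Bodart~\cite[Proposition~3.3]{Bodart} showed that a rational subset of the discrete Heisenberg group is the image of finitely many schemes. The next lemma is in the same spirit. It keeps the whole Parikh vector, but only an inequality on the moment.

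\begin{lemma}\label{lem:flat}
Given a regular language $L$, one can compute finitely many schemes contained in $L$ such that every $w\in L$ satisfies $w'\preceq w$ for some $w'$ in one of them.
\end{lemma}

\begin{proof}
We start with an exchange rule. In a word $s\,e^i\,s'\,e^j\,s''$, move one copy of $e$ from the right of $s'$ to its left. By~\eqref{eq:mom}, the moment changes by $\mom(es')-\mom(s'e)$, which does not depend on $i$ or $j$. Hence
\begin{equation}\label{eq:exch}
s\,e^{i+j}s's''\preceq s\,e^is'e^js''
\qquad\text{or}\qquad
s\,s'e^{i+j}s''\preceq s\,e^is'e^js''.
\end{equation}

We argue by induction on a regular expression. Finite languages and unions are immediate, and products follow from compatibility with concatenation.

For the star, let $\sigma_1,\dots,\sigma_m$ be schemes for $L$, with $R$ stars in total. Let $b_i$ be the word of $\sigma_i$ in which all exponents are $0$. Take a word of $L^*$, and replace each of its factors in $L$ by a word of some $\sigma_i$ that is below it for $\preceq$. Call these words \emph{blocks}, and fix a scheme and exponents for each.

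If two blocks of the same scheme both have a positive exponent at the same star, \eqref{eq:exch} lets us transfer one exponent entirely to the other block. Both blocks stay in their scheme, and the number of positive exponents drops. When this is no longer possible, at most $R$ blocks have a positive exponent. All the others are words $b_i$.

Regard each of the latter as a group $b_i^1$. As long as two groups have the same index $i$, merge them by~\eqref{eq:exch}. We end with a product of at most $R+m$ words, each taken from some $\sigma_i$ or some $b_i^*$. There are finitely many such products of languages, and each is a scheme contained in $L^*$.
\end{proof}

\begin{lemma}\label{lem:words}
Let $L\subseteq\Sigma^*$ be regular, $\Sigma_0\subseteq\Sigma$, and $\alpha,\beta,\gamma:\Sigma\to\Q$. Let $f(N,z)$ be the minimum of
\[
\sum_{h=0}^{N}\big(\alpha(w_h)+h\,\beta(w_h)+N\gamma(w_h)\big)
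\]
over the words $w_0\cdots w_N\in L$ with exactly $z$ letters in $\Sigma_0$. Then $f$ is an envelope.
\end{lemma}

\begin{proof}
The sum equals $\alpha(w)+\mom(w)+N\gamma(w)$. The Parikh vector determines $N$, $z$, $\alpha(w)$ and $\gamma(w)$, so by Lemma~\ref{lem:flat} we may minimise over finitely many schemes. On a scheme, these four quantities are affine in the exponents. The moment has degree at most two in the exponents, by~\eqref{eq:mom} and the identity $\mom(e^n)=n\mom(e)+\binom n2|e|\beta(e)$. Project the exponents away with Lemma~\ref{lem:env}.
\end{proof}

\section{Optimal costs with two clocks}\label{sec:two}

Replacing two clocks by one bounded counter is a known method for reachability~\cite{HOW,BO}. So is the use of two-way automata on words that encode parameter values~\cite{BQS}. We need a version that preserves costs. We obtain it by letting the weight of a move depend on the position.

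\subsection{Walks on a segment}

For $H\ge1$, the \emph{$H$-classes} are the singletons $\{0\},\dots,\{H-1\}$ and the sets $\{d\ge H\mid d\equiv i\bmod H\}$.

A \emph{walker} has finitely many states, an integer $H$, and finitely many rules. A rule consists of states $s,s'$, two $H$-classes $\Gamma,\Gamma'$, a move $\varepsilon\in\{-1,0,1\}$ and rationals $\alpha,\beta,\gamma$. For each $N$ we get a finite graph on the pairs $(s,h)$ with $0\le h\le N$. The rule gives an edge from $(s,h)$ to $(s',h+\varepsilon)$, of weight $\alpha+\beta h+\gamma N$, whenever $h\in\Gamma$, $N-h\in\Gamma'$ and $0\le h+\varepsilon\le N$.

\begin{lemma}\label{lem:walk}
Let $s_0,s_f$ be states of a walker. For $0\le z\le N$, the infimum of the weights of the paths from $(s_0,z)$ to a vertex with state $s_f$ is a tame function of $(N,z)$.
\end{lemma}

\begin{proof}
Call the vertices with state $s_f$ targets. Let $f(N,z)$ be the least weight of a simple path from $(s_0,z)$ to a target. Let $g(N,z)$ be the least weight of a simple cycle that is reachable from $(s_0,z)$ and from which a target is reachable. The infimum is $-\infty$ if $g<0$, and is $f$ otherwise. Also $f$ is finite wherever $g$ is. It remains to show that $f$ and $g$ are envelopes.

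Encode $N$, $z$ and a set of edges by a word $w_0\cdots w_N$. The letter $w_h$ lists the rules of the chosen edges that leave position $h$, and has a bit telling whether $h<z$. A set of vertices or of edges is a tuple of sets of positions, one for each state or rule. The classes of $h$ and of $N-h$ are MSO-definable, and so is incidence. So reachability, and being the edge set of a simple path or of a simple cycle, are MSO-definable too.

The words that encode the paths defining $f$ thus form a regular language, and likewise for the cycles defining $g$. Let $\alpha(w_h)$, $\beta(w_h)$ and $\gamma(w_h)$ be the sums of the coefficients of the rules listed in $w_h$. The weight of the encoded edge set is then the sum in Lemma~\ref{lem:words}, which concludes the proof.
\end{proof}

\subsection{Two-clock machines}

A \emph{two-clock machine} is a finite graph whose edges carry an integer weight and an action. For $N\ge1$, its configurations are triples $(q,x,y)$, where $q$ is a vertex, called the control state, and $x,y\in\{0,\dots,N\}$. The actions are:
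\begin{itemize}
\item $\ins{nop}$, which leaves the clocks unchanged;
\item $\ins{tick}$, which requires $x<N$ and $y<N$, and increments both;
\item $\ins{reset}_o$, for $o\in\{x,y\}$, which sets $o$ to $0$;
\item $\ins{hit}_o$, which requires $o=N$ and sets $o$ to $0$.
\end{itemize}

\begin{proposition}\label{prop:machine}
For $0\le z\le N$, the infimum of the weights of the paths from $(q_0,z,0)$ to a given control state $q_f$ is a tame function of $(N,z)$.
\end{proposition}

\begin{proof}
Replace $q_f$ by a new final state, reached from it by a $\ins{reset}_y$ edge of weight $0$. Every path to the final state is then a sequence of \emph{rounds}. A round consists of $\ins{nop}$ and $\ins{tick}$ edges, followed by one $\ins{reset}$ or $\ins{hit}$ edge.

At the start of a round one clock is $0$. Write $\langle q,o,z\rangle$ for the configuration in which clock $o$ has value $z$ and the other clock $\bar o$ has value $0$. When $z=0$ this configuration has two names. A round with $d$ ticks requires $d\le N-z$. If it ends with $\ins{hit}_{\bar o}$, then $d=N$ and $z=0$, and under the other name it ends with $\ins{hit}_o$. Three cases remain:
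\[
\begin{array}{lll}
\text{last action}&\text{condition}&\text{result}\\ \hline
\ins{reset}_{\bar o}&d\le N-z&\langle q',o,z+d\rangle\\
\ins{reset}_{o}&d\le N-z&\langle q',\bar o,d\rangle\\
\ins{hit}_{o}&d=N-z&\langle q',\bar o,d\rangle
\end{array}
\]

Let $\varphi_{q,q_1}(d)$ be the infimum of the weights of the $\ins{nop}$/$\ins{tick}$ paths from $q$ to $q_1$ in the control graph that have $d$ ticks. By Parikh's theorem, the pairs (number of ticks, weight) of these paths form a Presburger set. So $\varphi_{q,q_1}$ is Presburger-definable. We can therefore compute $H$ such that, on each $H$-class, each of these functions is affine, or constantly $+\infty$, or constantly $-\infty$.

We simulate the rounds with a finite control, which stores $q$ and $o$, and one register $z\in\{0,\dots,N\}$.
\begin{itemize}
\item When $z=0$, we may exchange $o$ and $\bar o$ for free.
\item A round of the first kind is followed edge by edge, in a separate copy of the control graph. Each tick increments $z$, and each edge keeps its weight.
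\item For the other two kinds, guess the last edge $e$, from $q_1$ to $q'$. Replace $z$ by $N-z$. If $e$ is a reset, decrement $z$ any number of times for free. The register now holds $d$. Pay $\varphi_{q,q_1}(z)$ plus the weight of $e$, and move to $q'$ and $\bar o$.
\end{itemize}
In the last step, a payment of $+\infty$ means that the move is absent. A payment of $-\infty$ is implemented by an intermediate state with a loop of weight $-1$. The simulation preserves the infimum of the weights.

Finally, represent the register by a position $h$ and a control bit that tells whether $z=h$ or $z=N-h$. Replacing $z$ by $N-z$ flips the bit. Increments and decrements move $h$ by one. All tests concern the class of $h$ or of $N-h$, and all weights are affine in $(h,N)$. This is a walker, and Lemma~\ref{lem:walk} applies.
\end{proof}

A tame function of one variable $a\in\N$ is \emph{eventually quasi-quadratic}: for some computable $H$, on each $H$-class it is $+\infty$, $-\infty$, or a polynomial of degree at most two. This is because Presburger subsets of $\N$ are ultimately periodic and polynomials have eventually constant sign. We can now add costs to the decidability result of~\cite{BO,GH}.

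\begin{corollary}
Consider a discrete-time timed automaton with one parameter $a\in\N$, whose guards compare single clocks with constants or with $a$, strictly or not. Suppose that at most two clocks are compared with $a$. Give integer costs to the edges and integer rates to the locations. Then the optimal cost of reaching a given location is a computable eventually quasi-quadratic function of $a$.
\end{corollary}

\begin{proof}
The values $a\le1$ give finite weighted graphs. For $a\ge2$, use a two-clock machine with $N=a-1$, whose clocks are reset together with the two parametric clocks. A double reset is split into two edges. The control stores the location and all clock values, truncated just above the largest constant.

For each parametric clock, the control also records whether a hit has occurred since its last reset. If so, it records the time since the first such hit, truncated at $2$. Before that hit the true value of the clock is at most $N<a$. After it, the true value is $N$ plus the time since the hit. So the control evaluates all guards exactly. Hits are available in every control state at weight $0$, and a tick costs the rate of the location. Apply Proposition~\ref{prop:machine}.
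\end{proof}

\section{Synthesis for narrow nets}\label{sec:narrow}

We now prove Theorem~\ref{thm:main}. We cut runs at the states where all enabled long transitions have age $0$. Between two cuts, a run first behaves as if it had one clock and many parameters, and then as if it had two clocks and one parameter.

\subsection{Normalising the domain}

Boundedness and narrowness are inherited by subdomains. Also, if $V$ is a finite union of subdomains, then $\opt$ is the minimum of the corresponding functions. To prove that $\opt$ is tame, we may therefore discard the valuations that make an interval empty, and then assume that $V$ is a linear set $\{v_0+\sum_i n_i\pi_i\mid n\in\N^r\}$.

A parameter $p$ then has value $v_0(p)+\lambda_p(n)$, where $\lambda_p$ is a linear form with coefficients in $\N$. It is constant if $\lambda_p=0$, and we replace it by its value. Otherwise it is unbounded.

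Put two unbounded parameters in the same \emph{family} if their forms are proportional. If they are not, the projection of $V$ on these two parameters contains the image of $\N^2$ under an invertible affine map, so the pair is not collinear. Hence a collinear set of unbounded parameters lies in one family.

For a family $C$, let $N_C$ be the value of the primitive integer form of which all $\lambda_p$, $p\in C$, are positive multiples. Then
\[
v(p)=\alpha_pN_C+\beta_p\qquad(p\in C),
\]
with integer constants $\alpha_p\ge1$ and $\beta_p\ge0$. In particular $N_C$ is an affine function of $v$. Let $K\ge1$ bound all the $\alpha_p$, all the $\beta_p$ and all finite constant end-points.

We argue by induction on the number of parameters that are not constant on the domain. For $i\le K$, the condition $N_C=i$ defines a subdomain with fewer such parameters. So it remains to treat the valuations of $V$ such that
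\begin{equation}\label{eq:large}
N_C>K\quad\text{for every family }C.
\end{equation}
In the rest of the construction, $v$ ranges over these valuations.

\subsection{Cutting the runs}

Fix an integer $M$ that bounds the initial marking. Define a weighted graph $G_v$ as follows. Its vertices are the states with integer ages and at most $M$ tokens per place, where the ages of short transitions are truncated at $K$. There is also a sink $\bot$. Its edges are the unit delays, the firings, and an edge of cost $0$ to $\bot$ from each state whose marking is in $\Goal$.

Let $\dist_v(s,s')$ be the infimum of the costs of the paths from $s$ to $s'$, and let $s_0$ be the initial state. If $M$ bounds the net, then $\opt(v)=\dist_v(s_0,\bot)$ by Lemma~\ref{lem:int}.

The \emph{mode} of a state is obtained by truncating all its ages at $K$. The sink is its own mode. There are finitely many modes. The mode of a state determines the cost of each step from it, and the mode of the result. To know whether the step is allowed, one needs in addition only the truth values of the comparisons
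\begin{equation}\label{eq:cmp}
\nu(t)\ge v(p),\qquad\text{for $t$ enabled and $p$ an unbounded parameter of $t$.}
\end{equation}
A firing may need one of them to be true, and a unit delay may need some of them to be false.

A vertex is \emph{fresh} if it is $\bot$ or if all its enabled long transitions have age $0$. A fresh vertex is the only vertex with its mode. So the fresh vertices form a finite set, which does not depend on $v$ and contains $s_0$.

An \emph{opening} is a non-empty path from a fresh vertex such that, in every vertex except possibly the last, the age of each enabled long transition equals the time elapsed along the path. If an opening of duration $z$ ends in a state, each enabled long transition there has age $z$ or $0$. That state is thus determined by $z$ and its mode $\mu$, and we denote it by $[\mu,z]$.

For a family $C$, a \emph{$C$-state} is a state of width at most $2$ whose enabled long transitions have all their unbounded parameters in $C$. A \emph{$C$-closing} is a non-empty path to a fresh vertex in which all vertices, except possibly the last, are $C$-states.

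\begin{lemma}\label{lem:cut}
Consider a path from $s_0$ in $G_v$. Its portion between two consecutive fresh vertices is either an opening, or an opening that ends in a state of width $2$ followed by a $C$-closing for some family $C$.
\end{lemma}

\begin{proof}
In a non-fresh state of width $1$, all enabled long transitions have positive age, so none was newly enabled by the last step. As long as the inner vertices have width $1$, these ages therefore equal the elapsed time. If all inner vertices have width $1$, the portion is an opening.

Otherwise, the portion is an opening up to its first state of width $2$. By narrowness, this is a $C$-state for some $C$. It remains to see that a narrow non-fresh successor $s'$ of a $C$-state $s$ is a $C$-state. If $s'$ has width $1$, all its enabled long transitions were enabled in $s$. If it has width $2$, their unbounded parameters lie in a single family. One of these transitions has positive age and was enabled in $s$, so the family is $C$.
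\end{proof}

\subsection{Costs of openings and closings}

Openings are handled by counting, in the manner of the one-clock case of~\cite{AHV}.

\begin{lemma}\label{lem:open}
For a fresh vertex $s$ and a mode $\mu$, let $O_{s,\mu}(v,z)$ be the infimum of the costs of the openings of duration $z$ from $s$ to a vertex of mode $\mu$. Then $O_{s,\mu}$ is an envelope.
\end{lemma}

\begin{proof}
Build a finite automaton whose states store a mode, a bit telling whether a delay has occurred, and a set $R$ of unbounded parameters. The set $R$ is a guess of the parameters $p$ such that the elapsed time is at least $v(p)$. It is initially empty, which is correct by~\eqref{eq:large}. It may grow on delay edges only.

The automaton follows the steps of the net, and evaluates~\eqref{eq:cmp} as ``$p\in R$''. A firing that newly enables a long transition after a delay has occurred must be the last step.

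For a path of the automaton, let $n_p$ be the number of delay edges taken from states with $p\notin R$. The guesses are all correct for $v$ if and only if $n_p=v(p)$ for each $p$ in the final set $R$, and $n_p<v(p)$ for the other $p$. The paths with correct guesses are exactly the openings.

These conditions, the duration and the cost are linear in $v$ and in the Parikh vector of the sequence of edges. Apply Parikh's theorem for each final set $R$, and project the Parikh vector away with Lemma~\ref{lem:env}.
\end{proof}

\begin{lemma}\label{lem:close}
For a family $C$, a mode $\mu$ and a fresh vertex $s'$, there is a tame function $F_{C,\mu,s'}(v,z)$ with the following properties. It is $+\infty$ unless $[\mu,z]$ is a $C$-state of mode $\mu$ and width $2$. In that case it is at least $\dist_v([\mu,z],s')$, and at most the cost of every $C$-closing from $[\mu,z]$ to $s'$.
\end{lemma}

\begin{proof}
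The condition on $[\mu,z]$ is Presburger in $z$, and we restrict to it. We build a two-clock machine, to be run with $N=N_C$.

\emph{Control.}
The control stores a mode, in which the enabled long transitions have all their unbounded parameters in $C$. It stores $\min(x,K)$ and $\min(y,K)$. For each enabled long transition $t$, it also stores a clock $o_t\in\{x,y\}$ and a number of laps $j_t\le K+1$. We maintain the invariant
\[
\nu(t)=j_tN+o_t\ \text{ if }j_t\le K,\qquad\quad \nu(t)\ge(K+1)N\ \text{ if }j_t=K+1 .
\]
The control declares the comparison $\nu(t)\ge\alpha_pN+\beta_p$ true if $j_t>\alpha_p$, or if $j_t=\alpha_p$ and $o_t\ge\beta_p$. By~\eqref{eq:large}, a comparison declared true is true. When $x<N$ and $y<N$, all declarations are correct.

\emph{Edges.}
\begin{itemize}
\item From every control state there is an edge $\ins{hit}_o$ of weight $0$. It increments $j_t$, up to $K+1$, for all $t$ with $o_t=o$.
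\item A unit delay that the mode and the declarations allow is a $\ins{tick}$ edge with the same cost.
\item A firing that they allow is an edge with the same cost, provided that the new mode is of the kind stored in the control. If it newly enables no long transition, its action is $\ins{nop}$. Otherwise its action is $\ins{reset}_o$, where $o$ is any clock that is $0$ or is used by no persistent long transition. The newly enabled long transitions get this clock and $0$ laps.
\item An allowed step whose result has the mode of $s'$ also gives an edge, with the same cost, to a final control state that has no outgoing edges. Its action is $\ins{tick}$ for a delay and $\ins{nop}$ otherwise. There is no restriction on the transitions that it newly enables.
\end{itemize}

\emph{Initial configuration.}
The long transitions of age $0$ get clock $y=0$ and $0$ laps. Those of age $z$ get clock $x$. If $z<(K+1)N$, they get $j=\lfloor z/N\rfloor$ laps and we put $x=z-jN$. Otherwise they get $K+1$ laps and we put $x=0$. There are finitely many possible $j$, so the initial control state and the value of $x$ are Presburger-definable from $(v,z)$.

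Let $F_{C,\mu,s'}(v,z)$ be the infimum of the weights of the paths from this configuration to the final state. It is tame by Proposition~\ref{prop:machine} and Lemma~\ref{lem:tame}.

\emph{Lower bound.}
The edges preserve the invariant. Firings rely only on comparisons declared true. Ticks occur only when $x,y<N$, so that the declarations are correct. Hence each path of the machine to the final state yields a path of $G_v$ from $[\mu,z]$ to $s'$ with the same cost.

\emph{Upper bound.}
Follow a $C$-closing step by step. After each tick, apply $\ins{hit}$ to every clock that equals $N$. The declarations are then correct before each step, so we need only check that a clock is available at each firing other than the last step.

We maintain that long transitions of equal age use the same clock. Suppose that a firing newly enables a long transition. If a persistent long transition has age $0$, its clock is $0$ and we choose that clock. Otherwise, since the new state has width at most $2$, all persistent long transitions have the same age. They use at most one clock, and we choose one that they do not use.
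\end{proof}

\subsection{Proofs of the theorems}

\begin{proposition}\label{prop:dist}
For every $M$ as above, the function $v\mapsto\dist_v(s_0,\bot)$ is tame.
\end{proposition}

\begin{proof}
For fresh vertices $s$ and $s'$, identify $s'$ with its mode and put
\[
W_{s,s'}(v)=\min\Big(\inf_z O_{s,s'}(v,z),\ \min_{C,\mu}\inf_z\big(O_{s,\mu}(v,z)+F_{C,\mu,s'}(v,z)\big)\Big).
\]
This function is tame by Lemmas~\ref{lem:tame}, \ref{lem:open} and~\ref{lem:close}. It is at least $\dist_v(s,s')$. By Lemma~\ref{lem:cut}, it is at most the cost of any portion of a path from $s_0$ between consecutive fresh vertices $s$ and $s'$. So $\dist_v(s_0,\bot)$ is the infimum of the weights of the paths from $s_0$ to $\bot$ in the finite graph on the fresh vertices with weights $W_{s,s'}(v)$.

We compute this infimum by the Floyd--Warshall--Kleene algorithm. For each fresh vertex $r$ in turn, replace all the $W_{s,s'}$ simultaneously by
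\[
\min\big(W_{s,s'},\ W_{s,r}+W_{r,r}^\star+W_{r,s'}\big).
\]
By Lemma~\ref{lem:tame}, all these functions stay tame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:dist} and the normalisation give, for every $M$, the optimal cost over the runs with at most $M$ tokens per place, as a tame function on the original domain.

If no bound on the net is supplied, we find one as follows. Let $b$ be the largest entry of the vectors $\post{t}$. For increasing $M$, apply the construction with bound $M+b$, taking as goal the markings that exceed $M$ in some place. Project all the variables away. The result is $+\infty$ exactly when $M$ bounds the net, so the search terminates.

We thus obtain a representation $(f,g)$ of $\opt$. It has the form in the statement, once each piece $(S,-\infty)$ of $f$ or $g$ is turned into a set $S'_j=S$ with $g_j=-1$. Projecting all the variables away gives $c^*$.

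By Lemma~\ref{lem:int}, $v$ admits a run to $\Goal$ of cost at most $\cmax$ if and only if $\opt(v)\le\cmax$. As the finite values of $\opt$ are integers, such a $v$ exists if and only if $c^*\le\cmax$. This proves item~1.

The set of these $v$ is $\{g<0\}\cup\{f\le\cmax\}$. After clearing denominators, $q<0$ is equivalent to $q+1\le0$ on integer points. This proves item~2.

If $c^*$ is infinite, no run attains it. If it is finite, then $\opt=f\ge c^*$ everywhere, and $\{f=c^*\}$ is a computable Presburger set by Lemma~\ref{lem:env}. This proves item~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
In each of the three cases listed, the nets are narrow and Theorem~\ref{thm:main} applies. Otherwise, either $V$ is infinite and $w\ge3$, or $w=2$ and $V$ does not lie in a finite union of lines. These cases are Propositions~\ref{prop:three} and~\ref{prop:twoundec}.
\end{proof}

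The other direction proposed in~\cite{LRS} is to make the costs themselves parametric. For width one, our proof covers it.

\begin{corollary}
For bounded nets of width at most $1$ over a domain $V$, the conclusions of Theorem~\ref{thm:main} still hold when the discrete costs and the cost rates are affine functions of the parameters with integer coefficients.
\end{corollary}

\begin{proof}
Only openings occur in Lemma~\ref{lem:cut}, so the second term of $W_{s,s'}$ can be omitted. In Lemma~\ref{lem:open}, the cost now has degree at most two in $v$ and the Parikh vector, which Lemma~\ref{lem:env} allows. The rest is unchanged.
\end{proof}

\section{An example with quadratic costs}\label{sec:ex}

Let $V=\N^2$, with parameters $a$ and $b$. Take timers $A$ and $B$ of duration $a$, and a timer $Z$ of duration $b$. With the blocks of Proposition~\ref{prop:twoundec}, consider the program
\[
\ins{start}(A);\ \big(\ins{up}(0,1);\ins{dec}\big)^*;\ \ins{zero};\ \ins{await}(A);\ \ins{start}(Z);\ \ins{await}(Z,-1).
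\]
The net is safe. It has width two and two independent parameters. It is nevertheless narrow, because $Z$ runs only after $A$ and $B$ have stopped.

Here $\delta=0$, so $\ins{up}(0,1)$ costs $u$ and leaves $u$ unchanged. The loop is executed for $u=a,a-1,\dots,1$, and
\[
\opt(a,b)=\frac{a(a+1)}2-b .
\]
For $\cmax=0$, the solution of bounded synthesis is $\{(a,b)\mid b\ge a(a+1)/2\}$. This set is not Presburger, since Presburger-definable functions grow at most linearly. So it is not the set of integer points of finitely many rational polyhedra. In particular, the integer bounded-synthesis algorithm of~\cite{LRS}, which returns such a union and is exact when it stops, cannot terminate on this net.

Now allow the whole program to be repeated any positive number of times. Then $\opt(a,b)=-\infty$ exactly when $b>a(a+1)/2$. Degree two is therefore needed in both clauses of the formula in Theorem~\ref{thm:main}.

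\section{Conclusion}

For bounded narrow nets with closed intervals and integer parameters, the optimal cost is a computable function of the parameters, of degree at most two. The three cost problems can be solved with no bound on the parameters and no lower bound on the costs. For each Presburger domain, we have also determined the widths for which the existential problem is decidable.

Two questions remain open here. The first is the exact complexity of the existential problem for narrow nets. The second is whether parametric costs can be allowed at width two, where our construction would produce cubic polynomials.

\end{document}
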